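# A tight log log log T bound on the space overhead of fault tolerance against algebraic qudit noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Müller-Hermes and Shayeghi (ITCS 2022) proved that, under any non-unitary i.i.d. qubit noise, a computation of length $T$ needs $\Omega(\log T)$ physical qubits. Their model allows arbitrary ideal operations and free classical computation between the noise layers. We determine the best general bound in this model for qudit noise channels with algebraic entries. If the noise has no exact error-correcting code at any block length, then $\Omega(\log\log\log T)$ qudits are necessary. This is tight. For an explicit channel $\mathcal N$ with no exact code, $k/Q(\mathcal N)+\log\log\log T+O(1)$ qudits suffice for every computation of length $T$ on $k$ qubits, where $Q$ is the quantum capacity.

The logarithmic bound also fails when the ideal operations between noise layers are constant-depth adaptive circuits of two-qudit gates. For a second explicit channel with no exact code, such circuits achieve width $k/Q(\mathcal N)+O(\log\log T)$, which is optimal for that channel up to a constant factor. Both constructions have versions with arbitrarily weak noise.

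## 1 Introduction

Fault tolerance makes long quantum computations possible at the price of additional space [1]. For circuits that are not too long, a constant factor suffices [2, 3]. Fawzi, Müller-Hermes and Shayeghi [4] asked how the least possible overhead depends on the noise. For every non-unitary qubit channel $\mathcal N$, they showed that $k$ logical qubits and $T$ time steps require at least
$$\max\{k/Q(\mathcal N),\ \alpha_{\mathcal N}\log T\}$$
physical qubits. Later work refined the dependence on the gate size [5] and on the geometry [6]. For weak erasure noise, the optimal width is now known to be $\Theta(k+\log T)$ [7, 8].

The second term has a familiar explanation. A classical memoryless channel used $n$ times either has an error-free code or errs with probability at least $c^n$, because every possible output has at least that probability. One expects a similar alternative for quantum noise: either some code is corrected exactly, or $n$ noisy systems forget within time $2^{O(n)}$.

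The result of [4] confirms this for qubits. For qudits, its authors observe that decoherence-free subspaces have to be excluded. They give sufficient conditions for a finite lifetime, and point to storage times beyond qubit noise as a subject for further study.

We show that the expected alternative is false, and find the statement that replaces it. For noise with algebraic entries and no exact code, the lifetime of $n$ qudits is at most *triply* exponential in $n$, and this growth is attained.

### 1.1 The model

We use the model of [4], with qudits in place of qubits. Fix a channel $\mathcal N$ on $d\times d$ matrices. A circuit of *width* $n$ and *length* $T$ is a sequence of channels $\mathcal L_1,\dots,\mathcal L_T$, called *steps*. They act on $n$ qudits and a classical register of any finite size. The noisy circuit is
$$\mathcal L_T\circ\mathcal N^{\otimes n}\circ\cdots\circ\mathcal L_1\circ\mathcal N^{\otimes n},$$
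where the noise leaves the classical register alone. Steps may measure, discard and replace qudits.

The circuit *simulates* a logical circuit with *accuracy* $\epsilon$ if, after composition with an ideal encoder and an ideal decoder, it is within $\epsilon$ of the logical circuit in diamond norm. Let $W_{\mathcal N}(k,T)$ be the least width of a circuit of length at least $T$ that simulates the identity on $k$ qubits with accuracy $1/2$. As in [4], lower bounds on $W_{\mathcal N}$ apply to every fault tolerance scheme that does not shorten its input circuit.

A step has *constant depth* if it consists of $O(1)$ layers of operations on disjoint sets of at most two qudits. These operations may include measurements, and they may depend on a classical computation on the outcomes of earlier layers.

If $K_a$ are Kraus operators of $\mathcal N$, put
$$S_{\mathcal N}=\operatorname{span}\{K_a^\dagger K_b\}.$$
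We call $\mathcal N$ *algebraic* if $S_{\mathcal N}$ has a basis of matrices with algebraic entries. This holds whenever the Kraus operators have algebraic entries up to scalar factors.

An *exact code* is a two-dimensional subspace of some $(\mathbb C^d)^{\otimes n}$ on which $\mathcal N^{\otimes n}$ can be reversed without error. If one exists, then $W_{\mathcal N}(k,T)=O(k)$ uniformly in $T$. The question concerns the remaining channels.

Logarithms are binary unless a base is shown. We take $T\ge16$ and $0<\epsilon\le1/2$. Implicit constants, and the constants $c,C>0$, depend only on $\mathcal N$.

### 1.2 Main results, proof ideas, and earlier techniques

**A general lower bound.** Our first result covers every algebraic channel without an exact code.

**Theorem 1.** *Let $\mathcal N$ be an algebraic qudit channel with no exact code. A circuit of width $n\ge2$ that stores one qubit with accuracy $1/2$ has length at most $2^{2^{Cd^n\log n}}$. Consequently,*
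$$W_{\mathcal N}(1,T)\ge(1-o(1))\log_d\log\log T .$$

We bound the lifetime in terms of the least possible violation of the Knill–Laflamme conditions [9]. The argument uses the multiplicativity of a determinant, as in the evolution law for the concurrence of Konrad et al. [10]. A theorem of Jeronimo, Perrucci and Tsigaridas [11] then limits how small a nonzero violation can be. That theorem makes no use of the tensor power structure, so one might expect the resulting bound to be very loose.

**Tightness.** Our main result is that all three logarithms are needed.

**Theorem 2.** *There is an explicit qudit channel $\mathcal M_1$ such that, for every $\eta\in(0,1]$, the channel $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M_1$ is algebraic and has no exact code. Every logical circuit of length $T$ on $k$ qubits can be simulated with accuracy $\epsilon$ by a circuit of length $T$ and width at most*
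$$k/6+\log\log\log(T/\epsilon)+O(1).$$
*Hence $W_{\mathcal N}(k,T)=\Theta(k+\log\log\log T)$. For $\eta=1$, we have $Q(\mathcal N)=6$ and $W_{\mathcal N}(k,T)\ge k/6$.*

Repeated squaring is the standard example for bounds like that of [11]; see Example 13 there. We arrange for the error correction conditions of $n$ copies of one fixed channel to carry out $2^{n-1}$ successive squarings, one for each point of a Gray code. A 2-adic argument shows that the remaining error cannot be removed at any block length.

This protects one qubit, which then serves to protect all the others. That last part is a variant of Duan's activation by a noiseless qubit [12], used catalytically in the sense of Brun, Devetak and Hsieh [13].

**Constant-depth steps.** The steps in Theorem 2 are unrestricted. The logarithmic bound fails even when they are shallow.

**Theorem 3.** *There is an explicit qudit channel $\mathcal M_2$ such that, for every $\eta\in(0,1]$, the channel $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M_2$ is algebraic and has no exact code. Every logical circuit with $T$ layers of two-qubit gates on $k$ qubits can be simulated with accuracy $\epsilon$ by $T$ constant-depth steps of width at most*
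$$k/6+O(\log\log(T/\epsilon)).$$
*The classical computation in a step takes time linear in the width. Even with unrestricted steps, $W_{\mathcal N}(k,T)=\Theta(k+\log\log T)$. For $\eta=1$, we have $Q(\mathcal N)=6$ and $W_{\mathcal N}(k,T)\ge k/6$.*

Here the noise measures an entangled auxiliary state, and the outcomes locate an error except with doubly exponentially small probability. Each step uses up one copy of this state. Further copies are prepared inside the memory that the current copy protects.

**Scope.** The two channels are built for the purpose, and their dimensions, which are below $2^{21}$, are not optimized. Adding any depolarizing noise to them restores the logarithmic bound, as we show in Section 3. In Theorem 3 the noise acts once per step, and the gates within a step are exact and have continuous parameters. We do not settle the case where noise follows every single layer of gates. For non-algebraic channels with no exact code, we prove only that $W_{\mathcal N}(1,T)\to\infty$.

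### 1.3 Related work on zero-error information theory

The space $S_{\mathcal N}$ is the noncommutative graph of the channel [14]. Exact codes behave irregularly under tensor products. They can appear when two channels without them are combined [15], and they can first appear at an arbitrarily large block length [16]. These results concern whether the error vanishes, whereas the space overhead depends on how small a nonzero error can be.

The closest earlier result on the latter question is due to Yu and Zhou [17]. They prove the expected alternative for the adaptive discrimination of two channels with a noiseless quantum memory: the error is eventually zero, or it is at least $c^n$. Theorems 2 and 3 show that the corresponding statement for error correction is false.

## 2 Preliminaries

We write $E_{ab}=|a\rangle\langle b|$ for matrix units, $X,Y,Z$ for the Pauli matrices, and $\mathfrak{sl}_2$ for their span. The traceless part of a $2\times2$ matrix $M$ is $M^\circ$. Its Hilbert–Schmidt norm satisfies
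$$\|M^\circ\|_2^2=\|M\|_2^2-\tfrac12|\operatorname{Tr}M|^2. \tag{1}$$
In particular, $\|M^\circ\|_2^2\ge\frac12\|M\|_2^2$ when $M$ has rank at most one.

**Entanglement fidelity.** A channel on $k$ qubits with Kraus operators $M_\omega$ has entanglement fidelity $F=4^{-k}\sum_\omega|\operatorname{Tr}M_\omega|^2$. If it is within $1/2$ of the identity in diamond norm, then $F\ge3/4$.

**The defect of a code.** Let $B=(B_1,\dots,B_m)$ be a list of $d\times d$ matrices, and let $V:\mathbb C^2\to(\mathbb C^d)^{\otimes n}$ be an isometry. Define
$$\Delta_B(V)=\sum_{j_1,\dots,j_n}\big\|\big(V^\dagger(B_{j_1}\otimes\cdots\otimes B_{j_n})V\big)^\circ\big\|_2^2 .$$
If another list satisfies $B'_i=\sum_j\Gamma_{ij}B_j$, then the tensor products are related by $\Gamma^{\otimes n}$. Therefore
$$\Delta_{B'}(V)\le\|\Gamma\|^{2n}\Delta_B(V). \tag{2}$$
Write $\Delta(V)$ for the defect with respect to the list $(K_a^\dagger K_b)$, and put $\delta_n=\min_V\Delta(V)$. By (2), another spanning list of $S_{\mathcal N}$ changes $\delta_n$ by a factor of at most $C^n$.

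The Knill–Laflamme theorem [9] says that the range of $V$ is an exact code if and only if $\Delta(V)=0$. We also need the following standard approximate version [18], whose proof is in the appendix.

**Lemma 4.** *For every isometry $V$ as above, there is a decoder $\mathcal D$ with*
$$\|\mathcal D\circ\mathcal N^{\otimes n}(V\cdot V^\dagger)-\mathrm{id}\|_\diamond\le C^n\Delta(V)^{1/4}.$$

## 3 Maximal length of computation under qudit noise

The defect limits the lifetime of every circuit, including circuits that change their code adaptively.

**Lemma 5.** *Let $\mathcal N$ be any qudit channel. A qubit stored in a noisy circuit of width $n$ and length $T$, with any encoder and decoder, has entanglement fidelity*
$$F\le\tfrac12+\tfrac12\exp(-c^n\delta_nT).$$

*Proof.* For a linear map $M$ with domain $\mathbb C^2$, put $\operatorname{vol}(M)=\sqrt{\det M^\dagger M}$. If a positive $2\times2$ matrix $P$ has eigenvalues $x,y\in[0,1]$, then
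$$\sqrt{xy}=\frac{x+y}2-\frac{(\sqrt x-\sqrt y)^2}2\le\frac{x+y}2-\frac{(x-y)^2}8=\frac12\operatorname{Tr}P-\frac14\|P^\circ\|_2^2 .$$
Thus, for the Kraus operators $L_j$ of any channel and any isometry $V$,
$$\sum_j\operatorname{vol}(L_jV)\le1-\frac14\sum_j\|(V^\dagger L_j^\dagger L_jV)^\circ\|_2^2 . \tag{3}$$
If $M$ has rank two and $V$ is the isometry in its polar decomposition, then $\operatorname{vol}(L_jM)=\operatorname{vol}(L_jV)\operatorname{vol}(M)$. If $M$ has smaller rank, then $\operatorname{vol}(M)$ and all $\operatorname{vol}(L_jM)$ vanish. In both cases $\sum_j\operatorname{vol}(L_jM)\le\operatorname{vol}(M)$.

For the noise we choose a particular Kraus representation. Suppose there are $r$ operators $K_a$. Take finitely many vectors $v_j\in\mathbb C^r$ such that the matrices $v_jv_j^\dagger$ sum to the identity and span all $r\times r$ matrices. Then the operators $L_j=\sum_a(v_j)_aK_a$ represent $\mathcal N$, and the matrices $L_j^\dagger L_j$ span $S_{\mathcal N}$. For their $n$-fold tensor products, (2) shows that the right side of (3) is at most $1-c^n\delta_n$.

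Represent the encoder and each step by Kraus operators that output a definite value of the classical register. Expand the whole noisy circuit into products of Kraus operators. Just before a noise layer, each partial product has the form $|y\rangle\otimes M$, with $M:\mathbb C^2\to(\mathbb C^d)^{\otimes n}$.

The sum of the volumes of the partial products starts at $1$. No channel increases it, and each noise layer multiplies it by at most $1-c^n\delta_n$. The final products $M_\omega$ are $2\times2$ matrices, and so
$$|\operatorname{Tr}M_\omega|^2\le\|M_\omega\|_1^2=\|M_\omega\|_2^2+2\operatorname{vol}(M_\omega).$$
Summing over $\omega$ and using $\sum_\omega\|M_\omega\|_2^2=2$ gives the claim. ∎

The lemma shows that the lifetime is finite at every width when there is no exact code. It also recovers the exponential bound of [4].

To see this, suppose $S_{\mathcal N}$ contains the projectors onto an orthonormal basis. For the corresponding product basis, the numbers $p_x=\|V^\dagger|x\rangle\|^2$ sum to $2$. By (1), the defect for this list of projectors is at least $\frac12\sum_xp_x^2\ge2d^{-n}$. Hence $F\ge3/4$ forces $T\le C^n$. This applies to every channel with a depolarizing component. It also applies to every non-unitary qubit channel, since $S_{\mathcal N}$ then contains the identity and a non-scalar Hermitian matrix.

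For general algebraic channels we use the following result.

**Lemma 6** ([11, Theorem 1]). *Let a subset of $\mathbb R^\nu$, $\nu\ge2$, be defined by $m$ polynomial equations and non-strict inequalities, and let $g$ be a further polynomial. Suppose all these polynomials have integer coefficients of absolute value at most $H$, and degree at most an even integer $D$. If the minimum of $g$ on a compact connected component of the set is nonzero, its absolute value is at least*
$$\big(2^{4-\nu/2}\max\{H,2\nu+2m\}\,D^\nu\big)^{-\nu2^\nu D^\nu}.$$

**Theorem 1 (restated).** *Let $\mathcal N$ be algebraic with no exact code. A circuit of width $n\ge2$ that stores one qubit with accuracy $1/2$ has length at most $2^{2^{Cd^n\log n}}$. Consequently, $W_{\mathcal N}(1,T)\ge(1-o(1))\log_d\log\log T$.*

*Proof.* Choose a basis $B$ of $S_{\mathcal N}$ with algebraic entries. The real and imaginary parts of the entries lie in a real number field $\mathbb Q(\tau)$. After rescaling $B$, they are integer polynomials in $\tau$. The number $\tau$ is the unique root of some integer polynomial in some closed rational interval.

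Regard $\tau$ and the real and imaginary parts of $V$ as $\nu=4d^n+1$ variables. The description of $\tau$ and the equation $V^\dagger V=I$ give seven constraints of bounded degree and coefficient size. They define a compact set.

By (1), $2\Delta_B(V)$ is an integer polynomial in these variables, of degree $O(n)$ and with coefficients of size $2^{O(n)}$. Its minimum is positive because there is no exact code. Lemma 6 and (2) give
$$\delta_n\ge2^{-2^{O(d^n\log n)}}.$$
Since $F\ge3/4$, Lemma 5 gives $T\le c^{-n}/\delta_n$. This proves the first claim, and taking three logarithms proves the second. ∎

## 4 Noise with a triply exponential lifetime

### 4.1 Seeds and relays

Our two channels have a common form. A qudit has state space
$$\big(\mathcal H_{\rm seed}\oplus(\mathbb C^2)^{\otimes8}\big)\otimes\mathbb C^{\{0\}\cup\mathcal F}.$$
The two summands are the *seed* and *relay* spaces. The last factor is the *flag*, and $\mathcal F$ is a finite set not containing $0$.

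On each summand we specify operators $L_a$ with $\sum_aL_a^\dagger L_a=I$, extended by zero on the other summand. Each operator has a flag value $f(a)\in\mathcal F$, and the two summands use different flag values. The channel $\mathcal M$ has Kraus operators
$$L_a\otimes|f(a)\rangle\langle f|,\qquad f\in\{0\}\cup\mathcal F .$$
Put $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M$ and $S_0=\operatorname{span}\{L_a^\dagger L_b:f(a)=f(b)\}$. Multiplying out the Kraus operators gives
$$S_0\otimes E_{ff'}\subseteq S_{\mathcal N}\ \text{ for all }f,f',\qquad\langle0|S_{\mathcal N}|0\rangle=S_0. \tag{4}$$
Our schemes always set the flag to $0$ before the noise. A flag that still reads $0$ afterwards means that nothing happened to the qudit.

The relay operators are the same for both channels. For $P\in\{X,Y,Z\}^{\otimes8}$, obtain $P'$ by the substitution $X\to Y\to Z\to X$ in every factor. The strings $P$ and $P'$ commute, since they anticommute in eight positions. Up to sign, $PP'$ again lies in $\{X,Y,Z\}^{\otimes 8}$. For each $P$, take the four operators
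$$\tfrac1{162}I,\quad\tfrac1{162}P,\quad\tfrac1{162}P',\quad\tfrac1{162}PP',$$
all with flag $P$. They are correctly normalized because $162^2=4\cdot3^8$. The relay part of $S_0$ is $\mathbb CI+\mathfrak{sl}_2^{\otimes8}$.

We name the first qubit of a relay its *probe*, the second its *link*, and the other six its *payload*. A *relay chain* is a sequence of qudits in the relay space, with flags $0$, in which each link forms a Bell pair with the next probe. The last link is unused.

**Lemma 7.** *The noise applies a random Pauli error to a relay chain. Up to phase, this error is determined by the flags, by Bell measurements on the pairs, and by the error on the first probe.*

*Proof.* The restrictions of $I,P,P',PP'$ to one qubit are four different Pauli matrices, up to phase. So the flag of a relay and the error on its probe determine the error on all eight qubits. The Bell measurement reveals the product of the errors on its link and on the next probe. This gives the error on the next probe, and we continue along the chain. ∎

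Suppose the first probe forms a Bell pair with one noiseless helper qubit. A further Bell measurement then finds its error, so $\ell$ relays carry $6\ell$ qubits exactly. If the helper instead passes through a channel within $\epsilon'$ of the identity, the payload is recovered with diamond error at most $\epsilon'$, whatever the value of $\ell$. The seed qudits will supply this helper.

### 4.2 An almost exact code

Let $\Sigma$ be an alphabet of fourteen letters, divided into seven ordered pairs called *blocks*. Each block has a set of *targets*, listed below. Subscripts on letters are always read modulo $2$.

| Block $(a,b)$ | Targets |
|---|---|
| $(c_s,c'_s)$, $s=0,1$ | $c'_s,\ c_{s+1}$ |
| $(g_s,h_s)$, $s=0,1$ | $g_{s+1},\ e$ |
| $(f_s,f'_s)$, $s=0,1$ | $f'_s,\ f_{s+1},\ h_s$ |
| $(e,e')$ | $e',\ f_0$ |

We identify letters with basis vectors of $\mathbb C^\Sigma$. Let $\mathcal A$ be the span of the following $21$ *generators*, one for each block and one for each letter:
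$$A_{ab}=E_{ab}-E_{ba},\qquad D_x=E_{xx}-2\sum_{(a,b)\text{ with target }x}E_{ab}. \tag{5}$$
All generators are real and block diagonal. The space $\mathcal A$ is closed under adjoints, since $A_{ab}^{\mathsf T}=-A_{ab}$ and $D_x^{\mathsf T}-D_x$ is a combination of the $A_{ab}$.

To define $\mathcal M_1$, take $\mathcal H_{\rm seed}=\mathbb C^2\otimes\mathbb C^\Sigma$. Fix Hermitian matrices $H_1,\dots,H_{42}$ of norm at most one, with entries in $\mathbb Q[i]$, that span $\operatorname{span}\{I,X\}\otimes\mathcal A$. The seed operators are the $84$ matrices $\sqrt{(I\pm H_j)/84}$, each with its own flag. The resulting channel $\mathcal N$ is algebraic, and the seed part of $S_0$ is
$$\mathbb CI+\operatorname{span}\{I,X\}\otimes\mathcal A. \tag{6}$$

**Lemma 8.** *For every $n\ge2$, there is a real vector $\xi\in(\mathbb C^\Sigma)^{\otimes n}$ with $\|\xi\|\ge1$ and the following property. Among the tensor products $w$ of $n$ generators, all but one satisfy $\xi^{\mathsf T}w\xi=0$. The remaining one satisfies*
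$$0<\xi^{\mathsf T}w\xi\le4^{-2^{2^{n-1}}}.$$

*Proof.* For a real vector $v$, collect the values of the forms $D_{x_1}\otimes\cdots\otimes D_{x_n}$ in the formal sum
$$q(v)=\sum_{x_1,\dots,x_n}v^{\mathsf T}(D_{x_1}\otimes\cdots\otimes D_{x_n})v\ \,[x_1]\otimes\cdots\otimes[x_n].$$
The map $q$ is multiplicative on tensor products. It is additive on vectors supported in different products of blocks, because the generators are block diagonal.

We will take $\xi$ to be a sum of real product vectors, each supported in a different product of blocks. Since $v^{\mathsf T}A_{ab}v=0$ for every $v$, any $w$ with a factor $A_{ab}$ then has $\xi^{\mathsf T}w\xi=0$. It remains to control $q(\xi)$.

On one site, a block $(a,b)$ gives
$$q(\alpha a+\beta b)=\alpha^2[a]+\beta^2[b]-2\alpha\beta\sum_{x\text{ target of }(a,b)}[x].$$
In particular, $q(a)=[a]$, and
$$\begin{aligned}
q(c_s+2c'_s)&=[c_s]-4[c_{s+1}],\\
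q(f_s+2f'_s)&=[f_s]-4[f_{s+1}]-4[h_s],\\
q(e+2e')&=[e]-4[f_0].
\end{aligned} \tag{7}$$

The last $n-1$ sites form a counter. Let $N=2^{n-1}-1$, and let $\gamma_0,\dots,\gamma_N$ list $\{c_0,c_1\}^{n-1}$ in Gray code order. Thus consecutive strings differ at one site.

Obtain $\gamma_t^\pm$ from $\gamma_t$ as follows. At the site where $\gamma_t$ differs from $\gamma_{t\pm1}$, replace its letter $c_s$ by $c_s+2c'_s$. By (7),
$$q(\gamma_t^\pm)=[\gamma_t]-4[\gamma_{t\pm1}].$$
At the ends, put $\gamma_0^-=\gamma_0$ and $\gamma_N^+=\gamma_N$. Write $[x,t]=[x]\otimes[\gamma_t]$, with $[x,-1]=[x,N+1]=0$.

Define positive numbers by
$$z_t=16^t,\qquad u_0=\tfrac14,\qquad u_{t+1}=\frac{u_t^2}{64z_t}.$$
The recursion says that $8\sqrt{u_{t+1}z_t}=u_t$. Let $\xi$ be the sum, over $0\le t\le N$, of the vectors in the following table.

| Vector $v$ | $q(v)$ |
|---|---|
| $2(\sqrt{u_{t+1}}\,g_t+\sqrt{z_t}\,h_t)\otimes\gamma_t$ | $4u_{t+1}[g_t,t]+4z_t[h_t,t]-u_t[g_{t-1},t]-u_t[e,t]$ |
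| $\sqrt{z_t}\,(f_t+2f'_t)\otimes\gamma_t$ | $z_t[f_t,t]-4z_t[f_{t+1},t]-4z_t[h_t,t]$ |
| $\sqrt{u_t}\,g_{t-1}\otimes\gamma_t^-$ | $u_t[g_{t-1},t]-4u_t[g_{t-1},t-1]$ |
| $2\sqrt{z_t}\,f_{t+1}\otimes\gamma_t^+$ | $4z_t[f_{t+1},t]-16z_t[f_{t+1},t+1]$ |
| $\sqrt{u_t}\,e\otimes\gamma_t$, for $t\ge1$ | $u_t[e,t]$ |
| $\sqrt{u_0}\,(e+2e')\otimes\gamma_0$, for $t=0$ | $u_0[e,0]-[f_0,0]$ |

For fixed $t$, the five vectors use five different blocks at the first site. Different values of $t$ use different products of blocks in the counter. So $q(\xi)$ is the sum of the right column.

The terms $[h_t,t]$, $[g_{t-1},t]$, $[f_{t+1},t]$ and $[e,t]$ cancel for each $t$ separately. The coefficient of $[f_t,t]$ is $z_t-16z_{t-1}=0$ for $t\ge1$, and $z_0-1=0$ for $t=0$. For $t<N$, the term $4u_{t+1}[g_t,t]$ is cancelled by the third row at $t+1$. Hence
$$q(\xi)=4u_{N+1}[g_N,N].$$
Since $u_{t+1}\le u_t^2/64$, we have $4u_{N+1}\le u_N^2\le4^{-2^{N+1}}$. The second row at $t=0$ shows that $\|\xi\|\ge1$. ∎

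### 4.3 Absence of exact codes

The reason that no exact code exists is arithmetic. Modulo $2$, the generators (5) compute the coefficients of a product of two linear polynomials in each block. A product of nonzero polynomials is nonzero, in any number of variables.

Consider a space of matrices whose index set is divided into blocks of two. Call it *admissible* if, for each block $(a,b)$, it contains block-diagonal integer matrices congruent modulo $2$ to each of
$$E_{aa},\qquad E_{ab}+E_{ba},\qquad E_{bb}. \tag{8}$$
The space $\mathcal A$ is admissible. So is the space of symmetric $2\times2$ matrices, which has a single block.

**Lemma 9.** *Let $\mathcal A_1,\dots,\mathcal A_n$ be admissible. Suppose two complex vectors $u,v$ both have a nonzero component in the same product of blocks. Then $u^{\mathsf T}wv\ne0$ for some $w\in\mathcal A_1\otimes\cdots\otimes\mathcal A_n$.*

*Proof.* Extend the 2-adic absolute value of $\mathbb Q$ to a non-archimedean absolute value $|\cdot|_*$ on $\mathbb C$, a device familiar from Monsky's theorem [19]. For a polynomial $p$, let $|p|_*$ be the largest absolute value of a coefficient. Gauss's lemma gives $|pp'|_*=|p|_*|p'|_*$.

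For a product of blocks $\kappa=((a_1,b_1),\dots,(a_n,b_n))$, view the coordinates of $u$ in $\kappa$ as the coefficients of a multilinear polynomial $u_\kappa(y_1,\dots,y_n)$. Here $a_j$ stands for $1$ and $b_j$ for $y_j$. Define $v_\kappa$ in the same way.

Choose $\kappa$ to maximize $|u_\kappa|_*|v_\kappa|_*$. The maximum $\mu$ is positive by hypothesis. Some coefficient of $u_\kappa v_\kappa$ has absolute value $\mu$. This coefficient equals $u^{\mathsf T}w_0v$, where $w_0$ is a tensor product of matrices of the form (8).

By admissibility, there is $w\in\bigotimes_j\mathcal A_j$ such that $w-w_0$ has even integer entries and is block diagonal with respect to products of blocks. Whenever two strings $\alpha,\beta$ lie in the same product of blocks, $|u_\alpha v_\beta|_*\le\mu$. Thus
$$|u^{\mathsf T}(w-w_0)v|_*\le\mu/2,$$
and therefore $u^{\mathsf T}wv\ne0$. ∎

**Theorem 2 (restated).** *For $\eta\in(0,1]$, the algebraic channel $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M_1$ has no exact code. Width $k/6+\log\log\log(T/\epsilon)+O(1)$ suffices to simulate, in $T$ steps and with accuracy $\epsilon$, every logical circuit of length $T$ on $k$ qubits. Hence $W_{\mathcal N}(k,T)=\Theta(k+\log\log\log T)$. For $\eta=1$, we have $Q(\mathcal N)=6$ and $W_{\mathcal N}(k,T)\ge k/6$.*

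*Proof.* **No exact code.** Split each qudit into fifteen orthogonal *cells*. Fourteen are the spaces $|\pm\rangle\otimes\operatorname{span}\{a,b\}$, where $(a,b)$ is a block. The last is the relay space. Each cell includes the whole flag factor.

Suppose an exact code exists. The projection onto some product of cells is nonzero on it. The kernel of this projection in the code has dimension at most one. So the code has an orthonormal basis $\psi,\phi$ in which both vectors have nonzero projections. For each of the two vectors, choose a string of flags at which its projection is nonzero.

At every site, project $\psi$ onto the summand containing the chosen cell. Contract it with its chosen flag and, at seed sites, with the chosen $\langle\pm|$. Let $u$ be the complex conjugate of the result. Obtain $v$ from $\phi$ in the same way, without conjugation. Then $u$ and $v$ have nonzero components in a common product of blocks, where each relay qubit counts as one block.

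By (4), (6) and the Knill–Laflamme conditions, $u^{\mathsf T}wv=0$ for every $w$ in a tensor product of copies of $\mathcal A$ and $\mathfrak{sl}_2$. There is one copy of $\mathcal A$ for each seed site, and one copy of $\mathfrak{sl}_2$ for each relay qubit.

Now $\mathfrak{sl}_2=\{MJ:M=M^{\mathsf T}\}$, where $J=E_{01}-E_{10}$. Applying the invertible matrix $J$ to every relay qubit of $v$ gives a contradiction with Lemma 9.

**One qubit.** On $n$ seed qudits with flags $0$, use the encoding
$$V|x\rangle=|x\rangle^{\otimes n}\otimes\xi/\|\xi\|,\qquad x\in\{0,1\},$$
with $\xi$ from Lemma 8. Let $B$ list the identity and the matrices $I\otimes w$ and $X\otimes w$, for the generators $w$. Consider the compression by $V$ of a tensor product of elements of $B$.

- If no factor contains $X$, the compression is scalar.
- If some but not all factors contain $X$, it is zero.
- If the product is $X^{\otimes n}\otimes w$, the compression is $(\xi^{\mathsf T}w\xi/\|\xi\|^2)X$.

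Thus $\Delta_B(V)\le2\cdot16^{-2^{2^{n-1}}}$. By (4) and (6), the restriction of each $K_a^\dagger K_b$ to the seed space with flag $0$ lies in the span of $B$. Equation (2) and Lemma 4 now give a decoder with diamond error
$$\epsilon_n\le C^n\,2^{-2^{2^{n-1}}}.$$
This is at most $2^{-2^{2^{n-2}}}$ for large $n$. So $n=\log\log\log(T/\epsilon)+O(1)$ suffices for $\epsilon_n\le\epsilon/T$.

**Computation.** Use this qubit as the helper for a chain of $\lceil k/6\rceil$ relays. By Lemma 7, we obtain an isometric encoding of $k$ qubits that survives one noise layer with error at most $\epsilon/T$. Each step decodes, applies the next logical operation, and encodes again. The final decoder inverts the encoding. The errors add up to at most $\epsilon$.

**Lower bounds and capacity.** Theorem 1 gives the lower bound in $T$. Lemma 12 in the appendix gives $W_{\mathcal N}(k,T)\ge k/\log d$ for every $\eta$. For $\eta=1$, it gives $W_{\mathcal N}(k,T)\ge k/6$ and $Q(\mathcal N)\le6$. The codes just constructed achieve every rate below $6$. ∎

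## 5 Fault-tolerant computation with constant-depth steps

### 5.1 The noise and a lower bound

For $\mathcal M_2$, the seed space consists of a *data* qubit and a two-qubit *herald*. The two qubits of the herald are its *counter* and its *marker*. On the herald, define
$$G=I-5\,X\otimes(|0\rangle+|1\rangle)(\langle0|-\langle1|).$$
Since $\|G\|\le11$, the matrix $R=\big(I-(I+G^\dagger G)/144\big)^{1/2}$ is positive definite. For $y\in\{0,1\}^2$ and $x\in\{0,1\}$, the seed operators are
$$\begin{aligned}
L_{y,x}&=\tfrac1{12}\,X^x\otimes|y\rangle\langle y|G^x&&\text{with flag }y,\\
L_{y,\perp}&=I\otimes|00\rangle\langle y|R&&\text{with flag }\perp .
\end{aligned}$$
The flag $y=00$ is distinct from the idle flag $0$. A bit flip on the data qubit thus comes together with the filter $G$ on the herald. The flag reports a measurement of the herald, and does not report $x$. The resulting channel $\mathcal N$ is algebraic.

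**Lemma 10.** *For $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M_2$ with $\eta\in(0,1]$, we have $\delta_n\ge2^{-O(nd^n)}$.*

*Proof.* We first find integer $d\times d$ matrices $A,B$ such that
$$A\equiv B\pmod5,\qquad5\nmid\det A,\qquad A^{\mathsf T}E_{ii}B\in S_{\mathcal N}\ \text{ for all }i. \tag{9}$$

On the seed space, the flag $\perp$ puts $I\otimes M$ in $S_0$ for every matrix $M$. The flag $y$ puts $X\otimes|y\rangle\langle y|G$ in $S_0$. Hence $|\pm\rangle\langle\pm|\otimes|y\rangle\langle y|G\in S_0$, and we take
$$A_{\rm seed}=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I,\qquad B_{\rm seed}=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes G .$$
On the relay space, take the eighth tensor powers of
$$A_0=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad B_0=\begin{pmatrix}-4&2\\2&-4\end{pmatrix}.$$
Corresponding rows of $A_0$ and $B_0$ are orthogonal, so $A_0^{\mathsf T}E_{ii}B_0\in\mathfrak{sl}_2$. Form the direct sums and tensor with the identity on the flag. Then (4) gives (9).

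Let $V$ be an encoding isometry, and let $\Delta'$ be its defect for the list $(A^{\mathsf T}E_{ii}B)_i$. Write $a_\alpha$ and $b_\alpha$ for the rows of $A^{\otimes n}V$ and $B^{\otimes n}V$. The compressions in $\Delta'$ are the matrices $a_\alpha^\dagger b_\alpha$, which have rank at most one. By (1),
$$\min\{\|a_\alpha\|,\|b_\alpha\|\}\le(2\Delta')^{1/4}\quad\text{for every }\alpha .$$

Form a square matrix $M$ by taking row $\alpha$ from $A^{\otimes n}$ or from $B^{\otimes n}$, according to which attains this minimum. Then $\|MV\|_2\le d^{n/2}(2\Delta')^{1/4}$.

On the other hand, $M\equiv A^{\otimes n}\pmod5$, so its determinant is a nonzero integer. Since $\|M\|\le C^n$, its least singular value is at least $C^{-nd^n}$. Thus $\Delta'\ge2^{-O(nd^n)}$, and (2) completes the proof. ∎

### 5.2 A scheme that prepares its own heralds

Suppose the heralds of $n$ seed qudits are in a joint pure state, and their flags are $0$. The noise then applies $X^{x_1}\otimes\cdots\otimes X^{x_n}$ to the data qubits, for a random string $x$. The joint distribution of $x$ and the flags does not depend on the state of the data. We need to learn just one bit of $x$.

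**Lemma 11.** *For every $n\ge2$, there is a pure state $\zeta$ of $n$ heralds with the following properties.*

1. *Except with probability at most $25^{-(2^n-2)}$, the flags determine an index $j$ and the value $x_j$. Both can be computed in time $O(n)$.*
2. *The reduced state of $\zeta$ on any interval of sites has rank at most $16$.*

*Proof.* For $0\le t<2^n$, write $t=\sum_{j=1}^nt_j2^{j-1}$ and put $t_{n+1}=0$. Let $\gamma_t$ be the string with bits $t_j\oplus t_{j+1}$. Put $N=2^n-2$. For $t\le N$, let $j(t)$ be the least index $j$ with $t_j=0$. The strings $\gamma_t$ are distinct, and $\gamma_{t+1}$ differs from $\gamma_t$ exactly at $j(t)$.

Let $\omega=|0\rangle+|1\rangle$. Let $\Omega_t$ be the product vector with counters $\gamma_t$ and all markers equal to $\omega$. For $t\le N$, obtain $\Xi_t$ from $\Omega_t$ by replacing marker $j(t)$ with $|0\rangle$. Define
$$\xi=\sum_{t=0}^N5^t\,\Xi_t,\qquad\zeta=\xi/\|\xi\| .$$

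The filter $G$ fixes $|b\rangle\otimes\omega$, and maps $|b\rangle|0\rangle$ to $|b\rangle|0\rangle-5|b\oplus1\rangle\otimes\omega$. Write $G^x=\bigotimes_jG^{x_j}$. Then $G^x\Xi_t=\Xi_t-5x_{j(t)}\Omega_{t+1}$, and so
$$G^x\xi=\Xi_0+\sum_{t=1}^N5^t\big(\Xi_t-x_{j(t-1)}\Omega_t\big)-5^{N+1}x_{j(N)}\Omega_{N+1}. \tag{10}$$

If some site $j$ has flag $0$ or $\perp$, then $x_j=0$. Otherwise the flags form a basis string in the support of (10), and their counter bits equal some $\gamma_t$. There are three cases.

- If $1\le t\le N$, then marker $j(t)$ reads $x_{j(t-1)}$. Indeed, this marker is $|0\rangle$ in $\Xi_t$ and $-|1\rangle$ in $\Xi_t-\Omega_t$.
- If $t=N+1$, then $x_{j(N)}=1$.
- If $t=0$, we declare failure.

The vectors $\Xi_t$ are orthogonal and have equal norms. Summing over the $2^n$ strings $x$, the probability of failure is
$$\Big(\frac{2\eta}{144}\Big)^n\frac{\|\Xi_0\|^2}{\|\xi\|^2}\le25^{-N}.$$
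This proves the first property.

For the second, cut the sites after position $i$. Group the terms of $\xi$ by the value of $t_{i+1}$ and by whether $t_1=\cdots=t_i=1$. Within a group, the digits on the two sides range independently. The factor of $5^t\Xi_t$ on each side depends only on that side's digits. So each group is a product across the cut, and the Schmidt rank is at most $4$.

The complement of an interval is the union of a prefix and a suffix. Its reduced state therefore has rank at most $16$, and so does that of the interval. ∎

**Theorem 3 (restated).** *For $\eta\in(0,1]$, the algebraic channel $\mathcal N=(1-\eta)\,\mathrm{id}+\eta\mathcal M_2$ has no exact code. Every logical circuit with $T$ layers of two-qubit gates on $k$ qubits can be simulated with accuracy $\epsilon$ by $T$ constant-depth steps of width $k/6+O(\log\log(T/\epsilon))$, with linear-time classical computation in each step. Moreover, $W_{\mathcal N}(k,T)=\Theta(k+\log\log T)$. For $\eta=1$, we have $Q(\mathcal N)=6$ and $W_{\mathcal N}(k,T)\ge k/6$.*

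*Proof.* Lemma 10 excludes exact codes. Together with Lemma 5, it gives $W_{\mathcal N}(1,T)=\Omega(\log\log T)$. Lemma 12 gives the lower bounds in $k$, and $Q(\mathcal N)\le6$ for $\eta=1$. It remains to construct the scheme, which also shows $Q(\mathcal N)\ge6$.

**Layout.** Let $n\ge2$ be the least power of two with $2T\cdot25^{-(2^n-2)}\le\epsilon$. Then $n=O(\log\log(T/\epsilon))$. Use $n$ seed qudits and a relay chain with $k+O(n)$ payload qubits. Before each noise layer, the heralds are in the state $\zeta$. The first probe and the $n$ data qubits are in the GHZ state
$$\big(|0\rangle^{\otimes(n+1)}+|1\rangle^{\otimes(n+1)}\big)/\sqrt2 .$$
The payload holds the $k$ logical qubits and a factory for $\zeta$.

**The factory.** We use a tree decomposition of $\zeta$, as in [20], and run it as a pipeline. Consider the complete binary tree of dyadic intervals in $\{1,\dots,n\}$. For an interval $I$, let $U_I$ be the support of the reduced state of $\zeta$ on $I$. By Lemma 11, it fits in a register of four qubits. If $I',I''$ are the children of $I$, then $U_I\subseteq U_{I'}\otimes U_{I''}$. This inclusion is an isometry between registers of constant size.

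Give each node one register and a constant number of scratch qubits. At each depth of the tree, the registers jointly hold one copy of $\zeta$, viewed as a vector in the tensor product of their spaces $U_I$. To advance the factory:

- move the contents of the leaves into the heralds;
- apply the inclusion isometry at every internal node, and pass the result to its children;
- prepare the root afresh, its space $U_I$ being one-dimensional.

This takes constant depth, outputs one copy of $\zeta$, and returns the factory to the same pure state. The factory occupies $O(n)$ qubits. The ideal encoder fills it once, loads the input, and prepares the other states in the layout.

**One step.** After a noise layer, proceed as follows.

1. Read the flags and reset them to $0$. Measure the Bell pairs of the relay chain.
2. On the GHZ qubits, measure $Z\otimes Z$ on each consecutive pair. Then measure $X$ on each qubit.
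3. Compute the Pauli error on the payload and undo it.
4. Apply the next logical layer. Reset the heralds and advance the factory.
5. Prepare new Bell pairs and a new GHZ state. For the latter, prepare $|+\rangle^{\otimes(n+1)}$, measure the consecutive $Z\otimes Z$ parities, and apply the indicated bit flips.

To justify item 3, let $X^{x_0}Z^z$ be the error on the first probe. The parity measurements give $x_j\oplus x_{j+1}$ for $0\le j<n$. The data qubits suffer no phase errors, so the product of the $X$ outcomes is $(-1)^z$. Unless the failure event of Lemma 11 occurs, we know one $x_j$, and hence $x_0$. Lemma 7 then gives the whole error on the payload. These classical computations take linear time.

Each item consists of $O(1)$ layers of one- and two-qubit operations and operations on flags. A qudit holds at most eight of the qubits involved. So each such layer can be scheduled as $O(1)$ layers on disjoint pairs of qudits, and the step has constant depth.

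**Accuracy.** As long as no failure has occurred, the payload is restored exactly, and the next heralds are in the pure state $\zeta$. The next step then fails with probability at most $25^{-(2^n-2)}$, independently of the logical state and of any reference system.

The simulated channel is therefore the logical circuit with probability at least $1-T\cdot25^{-(2^n-2)}$. Its diamond distance from the logical circuit is at most $\epsilon$. The width is $k/6+O(n)$, as claimed. ∎

## References

1. D. Aharonov and M. Ben-Or. Fault-tolerant quantum computation with constant error. STOC 1997.
2. D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.* 14, 1338 (2014).
3. O. Fawzi, A. Grospellier and A. Leverrier. Constant overhead quantum fault-tolerance with quantum expander codes. FOCS 2018.
4. O. Fawzi, A. Müller-Hermes and A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. ITCS 2022; arXiv:2202.00119.
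5. Uthirakalyani G, A. K. Nayak and A. Chatterjee. A converse for fault-tolerant quantum computation. *Quantum* 7, 1087 (2023).
6. N. Baspin, O. Fawzi and A. Shayeghi. A lower bound on the overhead of quantum error correction in low dimensions. arXiv:2302.04317.
7. K. Bharti, T. Haug and A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.
8. K. Bharti, T. Haug, D. Khu and A. Tanggara. Single-shot error correction at optimal spacetime cost. arXiv:2610.03684.
9. E. Knill and R. Laflamme. Theory of quantum error-correcting codes. *Phys. Rev. A* 55, 900 (1997).
10. T. Konrad, F. de Melo, M. Tiersch, C. Kasztelan, A. Aragão and A. Buchleitner. Evolution equation for quantum entanglement. *Nature Physics* 4, 99 (2008).
11. G. Jeronimo, D. Perrucci and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23 (2013); arXiv:1112.0544.
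12. R. Duan. Super-activation of zero-error capacity of noisy quantum channels. arXiv:0906.2527.
13. T. Brun, I. Devetak and M.-H. Hsieh. Correcting quantum errors with entanglement. *Science* 314, 436 (2006).
14. R. Duan, S. Severini and A. Winter. Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number. *IEEE Trans. Inf. Theory* 59 (2013).
15. T. S. Cubitt and G. Smith. An extreme form of superactivation for quantum zero-error capacities. arXiv:0912.2737.
16. M. E. Shirokov. On channels with positive quantum zero-error capacity having vanishing n-shot capacity. arXiv:1407.8524.
17. N. Yu and L. Zhou. Chernoff bound for quantum operations is faithful. arXiv:1705.01642.
18. B. Schumacher and M. D. Westmoreland. Approximate quantum error correction. *Quantum Inf. Process.* 1, 5 (2002).
19. P. Monsky. On dividing a square into triangles. *Amer. Math. Monthly* 77, 161 (1970).
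20. Y.-Y. Shi, L.-M. Duan and G. Vidal. Classical simulation of quantum many-body systems with a tree tensor network. *Phys. Rev. A* 74, 022320 (2006).

## A Appendix

*Proof of Lemma 4.* Encode half of a Bell pair with $V$, and apply a Stinespring dilation of $\mathcal N^{\otimes n}$. If $\mathcal N$ has $r$ Kraus operators, the environment $E$ has dimension $r^n$. Let $\rho_{RE}$ be the joint state of the reference qubit and the environment.

The $2\times2$ blocks of $\rho_{RE}$ are $\frac12(V^\dagger K_{\mathbf b}^\dagger K_{\mathbf a}V)^{\mathsf T}$, where $K_{\mathbf a}$ and $K_{\mathbf b}$ are tensor products of Kraus operators. Subtracting $\frac I2\otimes\rho_E$ replaces each block by its traceless part. Hence
$$\tau:=\big\|\rho_{RE}-\tfrac I2\otimes\rho_E\big\|_1\le\sqrt{2r^n}\cdot\tfrac12\sqrt{\Delta(V)}\le\sqrt{r^n\Delta(V)} .$$
Uhlmann's theorem and the Fuchs–van de Graaf inequalities give a decoder with entanglement fidelity at least $(1-\tau/2)^2\ge1-\tau$.

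The normalized Choi state of the decoded channel is then within $2\sqrt\tau$ of the Bell state in trace norm. For a qubit input, the diamond distance is at most twice the distance of the normalized Choi states. It is thus at most $4\sqrt\tau\le C^n\Delta(V)^{1/4}$. ∎

**Lemma 12.** *Suppose $\mathcal N$ has a Kraus representation by operators of rank at most $s$, where $s\ge2$ is an integer. Then $Q(\mathcal N)\le\log s$. Any noisy circuit of width $n$ and positive length stores $k$ qubits with entanglement fidelity at most $s^n2^{-k}$, and $W_{\mathcal N}(k,T)\ge k/\log s$. One may always take $s=d$. For $\mathcal M_1$ and $\mathcal M_2$, one may take $s=64$.*

*Proof.* Expand the circuit as in Lemma 5, using the given Kraus operators for the noise. Every final product $M_\omega$ has rank at most $s^n$. Thus $|\operatorname{Tr}M_\omega|^2\le s^n\|M_\omega\|_2^2$. Since $\sum_\omega\|M_\omega\|_2^2=2^k$, we get $F\le s^n2^{-k}$, which bounds the capacity.

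If $s$ is a power of two, then $s^n2^{-k}\ge3/4$ forces $s^n\ge2^k$, which is the stated bound on $W_{\mathcal N}$. For other $s$, this argument gives the slightly weaker bound $W_{\mathcal N}(k,T)\ge(k-\log\frac43)/\log s$. **For such $s$ we claim only this weaker form**, both here and for $s=d$ in the proof of Theorem 2. The theorems use only that $W_{\mathcal N}(k,T)=\Omega(k)$ for general $\eta$, and the exact bound for $s=64$.

For $\mathcal M_1$ and $\mathcal M_2$, the seed spaces have dimensions $28$ and $8$. On the relay space, a uniformly random element of $\{I,P,P',PP'\}$ gives the same channel as the four joint spectral projectors of $P$ and $P'$. Each projector has rank $64$, and every flag factor has rank one. ∎
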